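# Quasimonotone Operators in Infinite Dimensions Can Be Infinitely Far from Lipschitz Quasimonotone Ones under Every Non-Lipschitz Modulus

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study whether the uniformly continuous operators of a bilevel split variational inequality can be replaced by nearby Lipschitz operators of the same monotonicity type. Let $H$ be an infinite-dimensional real Hilbert space. The strongly monotone upper-level operator can always be replaced. At the lower level, for every modulus $\omega$ with $\omega(t)/t\to\infty$ as $t\downarrow0$, we construct a quasimonotone operator with modulus $\omega$ at distances up to $1$ whose uniform distance on $H$ from every Lipschitz quasimonotone operator is infinite. Any two Hölder classes with exponents in $[1/2,1]$ are separated in the same way. We also find the exact cost of regularization on balls. For $1/2<\nu\le1$, a quasimonotone field of unit vectors on the unit ball with $\nu$-Hölder constant $A\ge1$ has quasimonotone graph approximations, on slightly smaller balls, with Lipschitz constant $A^{1/(2\nu-1)}$ times a polynomial in the inverse accuracy. The exponent $1/(2\nu-1)$ cannot be lowered.

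2020 *Mathematics Subject Classification.* 47J20, 47H05, 41A29.

*Key words and phrases.* quasimonotone operator; bilevel split variational inequality; uniform continuity; Lipschitz approximation; lower bound.

## 1. Introduction

Suppose that $K\subset H_1$ and $Q\subset H_2$ are nonempty closed convex sets in real Hilbert spaces, linked by a bounded linear map $B:H_1\to H_2$. Write $VI(K,T)$ for the set of $u\in K$ with $\langle Tu,v-u\rangle\ge0$ for all $v\in K$. The *bilevel split variational inequality problem* (BSVIP) of Anh *et al.* [1] asks for

$$u^*\in\Gamma=\{u\in VI(K,T):Bu\in VI(Q,S)\}\quad\text{with}\quad\langle Mu^*,u-u^*\rangle\ge0,\ \ \forall u\in\Gamma. \tag{1.1}$$

The methods of [1, 8] require Lipschitz operators. Ofem *et al.* [16] proposed a method for uniformly continuous ones, with $M$ strongly monotone and $S,T$ quasimonotone on the whole space. Their link to the Lipschitz theory is Vanderbei's lemma [17]: a uniformly continuous operator on a convex set satisfies, for each $\varepsilon>0$,

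$$\|Tu-Tv\|\le C_\varepsilon\|u-v\|+\varepsilon. \tag{1.2}$$

The proof of [16, Lemma 3.1] absorbs the last term into a fixed multiple of $\|u-v\|$, and estimate (3.66) there uses Lipschitz continuity together with quasimonotonicity. Inequality (1.2) does not justify these steps. A legitimate reduction would instead replace $T$ by a nearby operator that is both Lipschitz and quasimonotone.

There are reasons to expect such a replacement. By Kirszbraun's theorem, uniformly continuous maps between Hilbert spaces are uniform limits of Lipschitz maps [3]. For a $\nu$-Hölder map with constant $A$, accuracy $\varepsilon$ is achieved with a Lipschitz constant of order

$$(A\varepsilon^{\nu-1})^{1/\nu}. \tag{1.3}$$

For generalized convexity, the closest results we know are the smoothing theorems for convex preferences of Kannai [9] and Mas-Colell [13], and the regularization of quasiconvex functions used by Daniilidis and Salas [7]. They treat nested families of convex sets in finite dimensions. We therefore ask:

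*How far can Lipschitz continuity be weakened before a quasimonotone operator loses its Lipschitz quasimonotone approximations, and how large must their Lipschitz constants be?*

Our answers, in infinite-dimensional Hilbert spaces, are as follows.

- On the whole space it cannot be weakened at all. Every non-Lipschitz modulus admits a quasimonotone operator at infinite distance from all Lipschitz quasimonotone operators (Theorem 3.1).
- For $1/2\le\nu<1$, some $\nu$-Hölder quasimonotone operator is at infinite distance from all quasimonotone operators with a larger Hölder exponent (Theorem 3.2).
- On balls, for normalized operators, graph approximation and $\nu>1/2$, the exponent of $A$ in (1.3) becomes exactly $1/(2\nu-1)$, provided the dependence on $1/\varepsilon$ is polynomial (Theorem 3.3).
- Uniformly continuous strongly monotone operators can always be approximated within their class (Proposition 3.1).

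These results concern the reduction to the Lipschitz case. They do not decide whether a particular iteration converges.

Section 2 collects the tools, and Section 3 contains the construction and the proofs. Examples follow in Section 4 and concluding remarks in Section 5.

## 2. Preliminaries

We write $\mathbb B_r$ for the closed ball of radius $r$ about $0$, $\mathbb S^{d-1}$ for the unit sphere of $\mathbb R^d$, and $P_E$ for the orthogonal projection onto $E$.

**Definition 2.1.** *Let $U$ be a subset of a real Hilbert space $H$. A map $F:U\to H$ is*

(1) *quasimonotone if $\min\{\langle Fu,v-u\rangle,\langle Fv,u-v\rangle\}\le0$ for all $u,v\in U$;*

(2) *a unit field if $\|Fu\|=1$ for all $u\in U$;*

(3) *an $\varepsilon$-perturbation of a map $N$ if for every $u\in U$ there is $v$ in the domain of $N$ with $\|u-v\|\le\varepsilon$ and $\|Fu-Nv\|\le\varepsilon$.*

Quasimonotonicity is preserved by nonnegative scalar weights, by translations and dilations of the variable, by passing to $P_EF|_E$, and by pointwise limits. Perturbation sizes add when perturbations are composed. Normalizing a nonvanishing operator does not change its variational inequalities.

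**Lemma 2.1** (a special case of [2]). *If $K\subset H$ is nonempty, closed, bounded and convex, and $F:K\to H$ is continuous and quasimonotone, then $VI(K,F)\ne\emptyset$.*

**Lemma 2.2** (Kirszbraun; see [3]). *An $L$-Lipschitz map from a subset of $H$ into $H$ has an $L$-Lipschitz extension to $H$.*

**Lemma 2.3** ([14]). *If $T:H\to H$ is continuous and monotone and $\lambda>0$, then $(I+\lambda T)^{-1}$ is defined on $H$ and is nonexpansive.*

**Lemma 2.4** (F. Riesz's criterion). *If $\sum_j(g(t_j)-g(t_{j-1}))^2/(t_j-t_{j-1})\le c^2$ for all rational partitions of $[0,1]$, then $g$ extends from the rationals to an absolutely continuous function with $\|g'\|_{L^2}\le c$.*

## 3. Main Results

We first fix the standing assumptions and describe the construction.

**Assumption 3.1.**

$(A_1)$ *$H$ is an infinite-dimensional real Hilbert space and $e\in H$ is a unit vector.*

$(A_2)$ *$\omega:(0,1]\to(0,\infty)$ is nondecreasing and $\omega(t)/t\to\infty$ as $t\downarrow0$.*

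A concave modulus of continuity fails $(A_2)$ only if it is $O(t)$.

**Construction 3.1.** Put $\kappa=e^{-4\pi}$ and $z_*=(1+\kappa)/4$. Let $a_*=1$ on $(0,\frac12)$ and $a_*=\kappa$ on $(\frac12,1)$. Fix $d\ge1$.

**Step 1.** For $s\in\mathbb R$, let $D_s$ be the diagonal $d\times d$ matrix with $k$th entry $\kappa+(1-\kappa)\min\{1,(s-k+1)_+\}$. It increases from $D_0=\kappa I$ to $D_d=I$, and

$$\|(D_t-D_s)x\|^2\le|\langle(D_t-D_s)x,x\rangle|. \tag{3.1}$$

**Step 2.** For $(x,z)\in\mathbb R^d\times\mathbb R$, choose $s$ minimizing $|z-\frac12\langle D_sx,x\rangle|$ and set

$$p_*(x,z)=D_sx,\qquad N_*=\frac{(p_*,-1)}{\|(p_*,-1)\|},\qquad T_*x=p_*(x,z_*)\quad(x\in\mathbb S^{d-1}).$$

By (3.1), the choice of $s$ does not matter.

**Step 3.** Call an integer $m$ *admissible in dimension $d$* if some $2^m$-Lipschitz quasimonotone unit field on $\mathbb B_{3-1/m}\subset\mathbb R^{d+1}$ is a $(1/m)$-perturbation of $N_*$. Select a field belonging to the least admissible $m\ge m_0$, where $m_0$ is an absolute constant fixed in Lemma 3.4.

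**Remark 3.1.** (1) Lemmas 3.1 and 3.2 force the selected $m$ to grow with $d$. Minimality then yields fields whose Lipschitz constant cannot be reduced by a factor of $8$. All our lower bounds come from these fields.

(2) Symmetrization as an obstruction to approximation goes back to Nemirovskii and Semenov [15]. Ours uses spreading limits [4] and the self-similar vectors behind Lemberg's proof [11] of Krivine's theorem [10]. Condition (3.2) below is a form of the first-order test for quasimonotonicity [6].

(3) Lemma 3.3 is an operator version of enlarging sublevel sets by a ball [7]. Lemma 3.5 borrows the level-set argument of kinetic formulations [12], a quadratic commutator estimate in the spirit of [5], and the change of variables of the Moreau envelope.

For $a\in H^1_{\rm loc}(0,1)$, consider the following condition on real, compactly supported $V\in H^1(0,1)$:

$$\int_0^1aV'=0\quad\Longrightarrow\quad\mathcal E(V):=\int_0^1\big(aV'^2+2a'VV'\big)\ge0. \tag{3.2}$$

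**Lemma 3.1.** *There is $\varepsilon_0>0$ such that no $a\in H^1_{\rm loc}(0,1)$ with $\|a-a_*\|_{L^2}\le\varepsilon_0$ satisfies (3.2) for all such $V$.*

*Proof.* Let $\|a-a_*\|_{L^2}<\eta^{3/2}$ with $\eta$ small. All implied constants below are absolute. Put $c_0=1-\eta$ and $c_1=\kappa+\eta$. Then $a>c_0$ somewhere in $(\frac12-\eta,\frac12)$ and $a<c_1$ somewhere in $(\frac12,\frac12+\eta)$. By continuity, some $[s,t]\subset(\frac12-\eta,\frac12+\eta)$ has $a(s)=c_0$, $a(t)=c_1$ and $c_1\le a\le c_0$ throughout.

Let $b=c_0$ on $(0,s]$, $b=a$ on $[s,t]$, and $b=c_1$ on $[t,1)$. Fix $\psi\in C_c^\infty(0,1)$ equal to $1$ on $[\frac14,\frac34]$. For $\zeta\in\mathbb C$ put

$$W(c)=c^{-1+i/2},\qquad V=\psi\cdot(W(b)+\zeta).$$

Since $\kappa^{i/2}=1$, we have $W(1)=\kappa W(\kappa)=1$ and $\int_\kappa^1cW'(c)\,dc=0$. Hence

$$\begin{aligned}\int aV'&=(W(c_0)+\zeta)(1+O(\eta))+\int_{c_0}^{c_1}cW'(c)\,dc-(W(c_1)+\zeta)(\kappa+O(\eta))\\&=\zeta(1-\kappa+O(\eta))+O(\eta).\end{aligned}$$

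Choose $\zeta=O(\eta)$ so that this vanishes.

Now consider $\mathcal E(\operatorname{Re}V)+\mathcal E(\operatorname{Im}V)$. On each of $(0,s)$ and $(t,1)$, integration by parts gives a bounded multiple of $\int a(\psi'^2+2\psi\psi'')=O(1)$. On $[s,t]$ the integrand is

$$a'^2\Big(a|W'(a)|^2+2\operatorname{Re}\big[\overline{(W(a)+\zeta)}\,W'(a)\big]\Big)=a'^2\Big(-\tfrac34a^{-3}+O(\eta)\Big)\le-\tfrac12a'^2.$$

Since $\int_s^ta'^2\ge(c_0-c_1)^2/(2\eta)$, the sum is negative for small $\eta$. Thus $\operatorname{Re}V$ or $\operatorname{Im}V$ violates (3.2). □

**Lemma 3.2.** *For each $L$, there are only finitely many $d$ for which some $L$-Lipschitz quasimonotone map $F_d:\mathbb S^{d-1}\to\mathbb R^d$ satisfies $\sup\|F_d-T_*\|\le\varepsilon_0$.*

*Proof.* Suppose there are infinitely many. We produce a function excluded by Lemma 3.1. The limits defining $\Phi$, $G_n$ and $g$ below are taken along fixed free ultrafilters.

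*Step 1: a spreading limit.* Give the finitely supported functions on $\mathbb R$ the $\ell_2$ norm. If $x,v$ are supported in $\{r_1<\dots<r_n\}$ and $\|x\|=1$, set

$$\Phi(x,v)=\lim_{k_1}\cdots\lim_{k_n}\lim_d\Big\langle F_d\Big(\sum_ix(r_i)e_{k_i}\Big),\sum_iv(r_i)e_{k_i}\Big\rangle,$$

where $(e_k)$ is the coordinate basis. Extra points $r_i$ do not change the value, which depends only on the ordered list of coefficients. The form $\Phi$ is linear and uniformly bounded in $v$, and

$$|\Phi(x,v)-\Phi(x',v)|\le L\|x-x'\|\|v\|.$$

*Step 2: self-similar vectors.* Fix an irrational $\xi\in(0,1)$. Let $y_l$ equal $l^{-1/2}$ at the points $(j+\xi)/l$, $0\le j<l$, and zero elsewhere. These unit vectors have disjoint supports. Let $\mathcal D_h$ be the set of divisors of $(h!)^h$, and put

$$u_h=|\mathcal D_h|^{-1/2}\sum_{l\in\mathcal D_h}y_l.$$

For an interval $J$, let $u^J$ be the copy of $u$ under the increasing affine map $(0,1)\to J$. If $J=(i/q,(i+k)/q)\subset(0,1)$, then $1_Jy_{ql}=|J|^{1/2}y_{kl}^J$. The number of $l$ with $ql,kl\in\mathcal D_h$ is $(1-o(1))|\mathcal D_h|$. By orthogonality, the unmatched terms are negligible, so

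$$\|1_Ju_h-|J|^{1/2}u_h^J\|\to0\qquad(h\to\infty). \tag{3.3}$$

Define $G_n:\mathbb S^{n-1}\to\mathbb R^n$ by

$$\langle G_nx,v\rangle=\lim_h\Phi\Big(\sum_jx_ju_h^{J_j},\sum_jv_ju_h^{J_j}\Big),$$

where $J_1<\dots<J_n$ are disjoint intervals. Their choice is immaterial. The map $G_n$ is $L$-Lipschitz and quasimonotone.

For $x$ with positive coordinates, put $t_j=x_1^2+\dots+x_j^2$ and $J_j=(t_{j-1},t_j)$. Let $g(t)=\lim_h\Phi(u_h,1_{(0,t)}u_h)$. If all $t_j$ are rational, (3.3) gives

$$x_j(G_nx)_j=g(t_j)-g(t_{j-1}).$$

On the other hand, for unit vectors $b_1,\dots,b_n\in\mathbb R^d$ with successive supports, the definition of $T_*$ gives

$$x_j\Big\langle T_*\Big(\sum_ix_ib_i\Big),b_j\Big\rangle=\int_{J_j}a_*.$$

So $G_nx$ is within $\varepsilon_0$ of $(x_j^{-1}\int_{J_j}a_*)_j$. Apply Lemma 2.4 to $g(t)-\int_0^ta_*$. We obtain $a$ with $\|a-a_*\|_{L^2}\le\varepsilon_0$ and

$$(G_nx)_j=\frac1{x_j}\int_{t_{j-1}}^{t_j}a. \tag{3.4}$$

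By continuity, (3.4) holds for every $x$ with positive coordinates.

*Step 3: regularity.* Fix $0<\alpha<\beta<1$ and a partition with $t_1=\alpha$ and $t_{n-1}=\beta$. Shifting all interior nodes by a small $\tau$ changes only $x_1$ and $x_n$, and moves $x$ by at most $C_{\alpha,\beta}|\tau|$. By (3.4),

$$\sum_{j=2}^{n-1}\frac1{|J_j|}\Big(\int_{J_j}(a(t+\tau)-a(t))\,dt\Big)^2\le L^2C_{\alpha,\beta}^2\tau^2.$$

Refining the partition gives $\|a(\cdot+\tau)-a\|_{L^2(\alpha,\beta)}\le LC_{\alpha,\beta}|\tau|$. Hence $a\in H^1_{\rm loc}(0,1)$.

*Step 4: condition (3.2).* Let $V$ be piecewise linear and compactly supported, with nodes $0=t_0<\dots<t_n=1$. Put $x_j=\sqrt{t_j-t_{j-1}}$ and $v_j=(V(t_j)-V(t_{j-1}))/(2x_j)$, so that $v\perp x$. Set

$$x(\tau)=\sqrt{1-\tau^2\|v\|^2}\,x+\tau v,\qquad\varphi(\tau)=\langle G_nx(\tau),v\rangle.$$

At $\tau=0$ the node $t_j$ has velocity $V(t_j)$. Thus (3.4) yields

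$$\varphi(0)=\tfrac12\int aV',\qquad\varphi'(0)=\tfrac12\int(aV)'V'-\tfrac14\int aV'^2=\tfrac14\mathcal E(V).$$

If $\varphi(0)=0>\varphi'(0)$, then $\varphi(-\tau)>0>\varphi(\tau)$ for small $\tau>0$. This contradicts quasimonotonicity, because $x(\tau)-x(-\tau)=2\tau v$. So (3.2) holds for piecewise linear $V$.

Approximate a general $V$ in $H^1$ by piecewise linear functions with a common compact support. If necessary, restore the constraint by subtracting vanishing multiples of one fixed piecewise linear $V_0$ with $\int aV_0'\ne0$. Passing to the limit gives (3.2), contrary to Lemma 3.1. □

**Lemma 3.3.** *Let $N$ be a quasimonotone unit field on $\mathbb B_\rho$ with $\|Nu-Nv\|\le A\|u-v\|^\nu$, where $\nu>0$. For $0<s<\rho$ and $x\in\mathbb B_{\rho-s}$ there is a unique unit vector $p=N_s(x)$ with $p=N(x-sp)$. If $p'=N_{s'}(x')$, then*

$$\|p-p'\|\le2A(\|x-x'\|+|s-s'|)^\nu. \tag{3.5}$$

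*Moreover, possibly after exchanging primed and unprimed variables,*

$$\langle p,x'-x\rangle\le s'-s-\tfrac{s'}2\|p-p'\|^2. \tag{3.6}$$

*In particular, $N_s$ is a quasimonotone $s$-perturbation of $N$, and $\|N_sx-N_sx'\|^2\le(2/s)\|x-x'\|$.*

*Proof.* By Lemma 2.1, there is $b\in VI(x+\mathbb B_s,N)$. Since $\|Nb\|=1$, we have $b=x-sNb$. This proves existence.

Let $b=x-sp$, $b'=x'-s'p'$ and $c=x-sp'$. If $p\ne p'$, then $\langle Nb,c-b\rangle=\frac s2\|p-p'\|^2>0$. Quasimonotonicity gives $\langle Nc,p-p'\rangle\ge0$. But $\langle Nb',p-p'\rangle=-\frac12\|p-p'\|^2$. Subtracting gives $\|p-p'\|\le2\|Nc-Nb'\|$, which proves (3.5) and uniqueness.

Finally, (3.6) is the inequality $\langle p,b'-b\rangle\le0$. □

**Lemma 3.4.** *For infinitely many $m$ the following holds, with $\lambda=1/(3m^2)$. There are $\rho\in[2,3]$ and a quasimonotone unit field $N$ on $\mathbb B_\rho\subset H$ such that*

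(a) *$\|Nu-Nv\|\le\min\{2^{m+1}\|u-v\|,\ 3m\|u-v\|^{1/2}\}$;*

(b) *$\langle Nu,e\rangle\ge1/4$;*

(c) *no quasimonotone $\lambda$-perturbation of $N$ defined on $\mathbb B_{\rho-\lambda}$ is $2^{m-2}$-Lipschitz.*

*Proof.* We first show that, for fixed $d$, all large $m$ are admissible. Let $\eta=1/(dm)$ and define $s=s(x,z)\in\mathbb R$ by

$$z=\eta s+\tfrac12\langle D_sx,x\rangle.$$

On $\mathbb B_3$, the function $s$ and the normalization $N^\eta$ of $(D_sx,-1)$ are $O(1/\eta)$-Lipschitz. If $s(y,w)\ge s(x,z)=s$, convexity gives

$$w\ge\eta s+\tfrac12\langle D_sy,y\rangle\ge z+\langle D_sx,y-x\rangle.$$

So $N^\eta$ is quasimonotone. Also $N^\eta(x,z)=N_*(x,z-\eta\bar s)$, where $\bar s$ is the point of $[0,d]$ nearest to $s$. Thus $N^\eta$ is an $O(dm)$-Lipschitz $(1/m)$-perturbation of $N_*$, as required.

Next we choose $m_0\ge20$ so that each $m\ge m_0$ is admissible in only finitely many dimensions. Let $N^0=(N',N'')$ witness admissibility. Then

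$$-N''\ge10^{-1/2}-1/m\ge1/4. \tag{3.7}$$

The map $Fx=N'(x,z_*)/|N''(x,z_*)|$ is therefore quasimonotone and $O(2^m)$-Lipschitz on $\mathbb S^{d-1}$. For each $x$, some $(y,z)$ within $1/m$ of $(x,z_*)$ satisfies $\|Fx-p_*(y,z)\|=O(1/m)$.

Write $T_*x=D_sx$ and $p_*(y,z)=D_ty$. For large $m$ we have $\kappa\|y\|^2<2z<\|y\|^2$, so $2z=\langle D_ty,y\rangle$. Hence $\langle(D_t-D_s)x,x\rangle=O(1/m)$, and (3.1) gives $\|Fx-T_*x\|=O(m^{-1/2})$. These constants do not depend on $d$. Choose $m_0$ so that the last bound is at most $\varepsilon_0$, and apply Lemma 3.2.

It follows that the least admissible $m\ge m_0$ tends to infinity with $d$. Take $d$ for which this $m$ exceeds $m_0$, and let $N^0$ be its field. Identify $\mathbb R^{d+1}$ with a subspace $E\subset H$ so that $(0,-1)=e$. Put

$$\rho=3-1/m-\lambda,\qquad N=N^0_\lambda\circ P_E.$$

Lemma 3.3 and (3.7) give quasimonotonicity, (a) and (b).

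Suppose $F$ contradicts (c). The values of $P_EF|_E$ have norm within $\lambda$ of $1$. Its normalization is therefore a $2^{m-1}$-Lipschitz quasimonotone $2\lambda$-perturbation of $N^0_\lambda$, and hence a $(1/m+3\lambda)$-perturbation of $N_*$. Since

$$\frac1m+3\lambda\le\frac1{m-1},\qquad\rho-\lambda\ge3-\frac1{m-1},$$

the integer $m-1$ is admissible. This contradicts minimality. □

**Lemma 3.5.** *Let $1/2<\nu\le1$, $A\ge1$ and $0<\varepsilon<1$. Every quasimonotone unit field $N$ on $\mathbb B_1$ with $\|Nu-Nv\|\le A\|u-v\|^\nu$ has a quasimonotone $\varepsilon$-perturbation on $\mathbb B_{1-\varepsilon}$ with Lipschitz constant at most*

$$C_\nu\Big(\varepsilon^{-1}+(A\varepsilon^{\nu-1})^{1/(2\nu-1)}\Big). \tag{3.8}$$

*Proof.* *Step 1: an extra variable.* Put $r=\varepsilon/8$. On $\mathbb B_{1-4r}\times[r,4r]$ define

$$P(x,z)=N_{z-r\|x\|^2}(x)+2rx.$$

Then $P$ is continuous and $\|P\|\le2$. By (3.6), any two points satisfy, in at least one order,

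$$z'-z\ge\langle P(x,z),x'-x\rangle+r\|x'-x\|^2. \tag{3.9}$$

*Step 2: averaging.* Put

$$h=\Big(\frac r{16A^2}\Big)^{1/(2\nu-1)}\le r,\qquad\theta=2Ah^\nu=\tfrac12\sqrt{rh},\qquad L=\frac\theta h+\frac1r.$$

By (3.5), $P(x,\cdot)$ oscillates by at most $\theta$ on intervals of length $h$. For $z\in[r,3r]$, let $\bar P(x,z)=h^{-1}\int_0^hP(x,z+t)\,dt$. This map is within $\theta\le r$ of $P$ and is $L$-Lipschitz in $z$. We claim that any two points satisfy, in at least one order,

$$z'-z\ge\langle\bar P(x,z),x'-x\rangle. \tag{3.10}$$

Suppose both orders fail. Then $\ell=\|x'-x\|>0$. With $v=(x'-x)/\ell$ and $\sigma_0=(z'-z)/\ell$, define on $[0,h]$

$$f(t)=\langle P(x,z+t),v\rangle-\sigma_0+r\ell,\qquad g(t)=\langle P(x',z'+t),v\rangle-\sigma_0-r\ell.$$

The mean of $f$ exceeds $r\ell$, and the mean of $g$ is below $-r\ell$. By (3.9), whenever $t$ and $t+\sigma\ell$ lie in $[0,h]$,

$$f(t)>\sigma\quad\Longrightarrow\quad g(t+\sigma\ell)\ge\sigma. \tag{3.11}$$

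In Lebesgue measure this gives $|\{f>\sigma\}|\le|\{g\ge\sigma\}|+|\sigma|\ell$. Integrate over $|\sigma|\le2\theta$, and let brackets denote truncation to $[-2\theta,2\theta]$. We get

$$\int_0^h[f]-\int_0^h[g]\le4\theta^2\ell=r\ell h. \tag{3.12}$$

By (3.11), $f(0)\le0$ or $g(0)\ge0$. Both functions oscillate by at most $\theta$, so $r\ell<\theta$. Also $f>-\theta$, so either $[f]=f$ or $f>\theta$ everywhere. In both cases the mean of $[f]$ exceeds $r\ell$. Likewise the mean of $[g]$ is below $-r\ell$. This contradicts (3.12) and proves (3.10).

*Step 3: a one-sided bound.* Let $z\in[3r/2,2r]$ and $x'=x+\ell v$, with $\|v\|=1$ and $0<\ell\le r/6$. Take $\sigma$ slightly below $\langle\bar P(x,z),v\rangle$. Applying (3.10) with $z'=z+\sigma\ell$ gives $\langle\bar P(x',z'),v\rangle\ge\sigma$. Use the Lipschitz bound in $z$ and let $\sigma$ increase to $\langle\bar P(x,z),v\rangle$. Then

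$$\langle\bar P(x',z)-\bar P(x,z),x'-x\rangle\ge-2L\|x'-x\|^2. \tag{3.13}$$

Subdividing segments removes the restriction on $\ell$.

*Step 4: the approximation.* Put $\tau=1/(12L)\le r/12$. For $u\in\mathbb B_{1-\varepsilon}$ and $q\in\mathbb B_2$, set

$$x=u-\tau q,\qquad z=2r-\tfrac\tau2\|q\|^2,\qquad G_u(q)=\bar P(x,z).$$

For two such pairs, (3.13) and $|z'-z|\le2\tau\|q'-q\|$ give

$$\langle G_{u'}(q')-G_u(q),x'-x\rangle\ge-2L\big(\|x'-x\|+\tau\|q'-q\|\big)\|x'-x\|. \tag{3.14}$$

Taking $u'=u$ shows that $I-G_u$ is strongly monotone. Since $G_u$ maps $\mathbb B_2$ into itself, the solution of $VI(\mathbb B_2,I-G_u)$ given by Lemma 2.1 is its unique fixed point. Call it $Fu$.

Let $q=Fu$ and $q'=Fu'$, so that $\tau(q'-q)=(u'-u)-(x'-x)$. With $\ell=\|x'-x\|$ and $\delta=\|u'-u\|$, inequality (3.14) yields

$$\delta\ell-\ell^2\ge-\tfrac16(2\ell+\delta)\ell.$$

Hence $\ell\le2\delta$, and $F$ is $36L$-Lipschitz. This is the bound (3.8). The identity

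$$z'-z-\langle q,x'-x\rangle=-\langle q,u'-u\rangle-\tfrac\tau2\|q'-q\|^2$$

and (3.10) show that $F$ is quasimonotone. Finally, $P(x,z)=Nb+2rx$ for some $b$ with $\|b-x\|\le4r$. Thus $\|u-b\|\le5r$ and $\|Fu-Nb\|\le3r$. □

**Theorem 3.1.** *Under Assumption 3.1, there is a quasimonotone operator $T:H\to H$, Lipschitz on bounded sets, such that*

(i) *$\|Tu-Tv\|\le\omega(\|u-v\|)$ whenever $0<\|u-v\|\le1$;*

(ii) *$\|Tu-Tv\|\le\|u-v\|^{1/2}$ and $\langle Tu,u\rangle\ge0$ for all $u,v\in H$;*

(iii) *$\sup_{u\in H}\|Tu-Fu\|=\infty$ for every Lipschitz quasimonotone $F:H\to H$.*

*Proof.* For $m,\lambda,\rho,N$ as in Lemma 3.4, put

$$\widetilde N_m(u)=\min\{1,\,2(\rho-\|u\|)/\lambda\}\,Nu\qquad(u\in\mathbb B_\rho),$$

and $\widetilde N_m=0$ elsewhere. This map is quasimonotone and equals $N$ on $\mathbb B_{\rho-\lambda/2}$. At distance $t$, it varies by at most

$$\min\{2^{m+2}t,\ 6m\sqrt t\}. \tag{3.15}$$

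Given such integers $m_k$ and numbers $\alpha_k,R_k\ge1$, choose $t_k\ge12R_k$ with $t_k-t_j\ge12(R_k+R_j)$ for $j<k$. Define

$$Tu=\sum_{k\ge1}\alpha_k\widetilde N_{m_k}\Big(\frac{u-t_ke}{R_k}\Big). \tag{3.16}$$

The supports are disjoint, and each bounded set meets finitely many of them. If $u$ and $v$ lie in the $j$th and $k$th supports with $j<k$, Lemma 3.4(b) gives

$$\langle Tv,v-u\rangle\ge\|Tv\|\big(\tfrac14(t_k-t_j)-3R_k-3R_j\big)\ge0.$$

So $T$ is quasimonotone. In the same way, $\langle Tv,v\rangle\ge0$.

Now take $\alpha_k=3km_k^2$ and $R_k=3m_k^22^{m_k-2}$. By (3.15), the $k$th term varies at distance $t$ by at most

$$\min\{16kt,\ \theta_k\sqrt t\},\qquad\theta_k=18km_k^3R_k^{-1/2}.$$

By $(A_2)$, there is $\tau_k\in(0,1]$ with $\omega(t)\ge32kt$ for $t\le\tau_k$. Choose $m_k$ so large that $\theta_k\le\frac12\min\{1,\omega(\tau_k)\}$. At most two terms contribute to $Tu-Tv$, so (i) and (ii) follow.

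Suppose $F$ contradicts (iii). Take $k$ larger than its Lipschitz constant and than $\sup\|T-F\|$. Then $u\mapsto\alpha_k^{-1}F(t_ke+R_ku)$ is quasimonotone and $2^{m_k-2}$-Lipschitz. On $\mathbb B_{\rho-\lambda}$ it is within $k/\alpha_k=\lambda$ of the corresponding field $N$. This contradicts Lemma 3.4(c). □

**Theorem 3.2.** *Assume $(A_1)$ and let $1/2\le\nu<1$. There is a quasimonotone $T:H\to H$ with $\|Tu-Tv\|\le\|u-v\|^\nu$ such that $\sup_H\|T-F\|=\infty$ for every quasimonotone $F:H\to H$ that is $\nu'$-Hölder for some $\nu'\in(\nu,1]$.*

*Proof.* Use (3.16) with $m=m_k\to\infty$ and

$$\alpha_k=m^3,\qquad R_k^\nu=2m^3\,2^{(m+2)(2\nu-1)}(6m)^{2-2\nu}.$$

Interpolating between the two bounds in (3.15) shows that each term has $\nu$-Hölder constant at most $1/2$.

Suppose $F$ is as stated and $F-T$ is bounded. For large $k$, the normalization of $u\mapsto F(t_ke+R_ku)$ is within $O(m^{-3})\le\lambda/2$ of $N$ on $\mathbb B_{\rho-\lambda/2}$. Its $\nu'$-Hölder constant is $O(R_k^{\nu'})$. Rescale this ball to $\mathbb B_1$ and apply Lemma 3.5 with $\varepsilon=\lambda/6$. We obtain a quasimonotone $\lambda$-perturbation of $N$ on $\mathbb B_{\rho-\lambda}$ with Lipschitz constant at most

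$$m^{O(1)}2^{\gamma m},\qquad\gamma=\frac{2-1/\nu}{2-1/\nu'}<1.$$

For large $k$ this contradicts Lemma 3.4(c). □

To state the result on balls, let $\Lambda_\nu(A,\varepsilon)$ be the infimum of all $L$ with the following property: every quasimonotone unit field on $\mathbb B_1\subset H$ with $\nu$-Hölder constant at most $A$ has an $L$-Lipschitz quasimonotone $\varepsilon$-perturbation on $\mathbb B_{1-\varepsilon}$.

**Theorem 3.3.** *Assume $(A_1)$ and let $1/2<\nu\le1$. For $A\ge1$ and $0<\varepsilon<1$, the quantity $\Lambda_\nu(A,\varepsilon)$ is at most (3.8). Conversely, there are $c_\nu>0$ and arbitrarily large $A$ such that*

$$\Lambda_\nu(A,\varepsilon)\ge c_\nu\Big(\frac A{(\log A)^{2-2\nu}}\Big)^{1/(2\nu-1)}\quad\text{for all }0<\varepsilon\le\frac{c_\nu}{(\log A)^2}. \tag{3.17}$$

*Consequently, a bound $\Lambda_\nu(A,\varepsilon)\le C\varepsilon^{-k}A^\gamma$ holds for some constants $C,k$ and all $A\ge1$, $0<\varepsilon<1$ if and only if $\gamma\ge1/(2\nu-1)$.*

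*Proof.* The upper bound is Lemma 3.5. For $N$ as in Lemma 3.4, the field $u\mapsto N(\rho u)$ has $\nu$-Hölder constant at most

$$A=3\cdot2^{(m+1)(2\nu-1)}(3m)^{2-2\nu}.$$

If $\varepsilon\le\lambda/3$, an $L$-Lipschitz $\varepsilon$-perturbation of this field rescales to an $(L/\rho)$-Lipschitz $\lambda$-perturbation of $N$ on a ball containing $\mathbb B_{\rho-\lambda}$. By Lemma 3.4(c), $\Lambda_\nu(A,\varepsilon)\ge2^{m-1}$. Since $m$ is comparable to $\log A$, this gives (3.17). Taking $\varepsilon=c_\nu(\log A)^{-2}$ excludes every smaller exponent $\gamma$. □

The upper level has no such obstruction, as a shifted Yosida approximation shows.

**Proposition 3.1.** *Let $M:H\to H$ be uniformly continuous and $\alpha$-strongly monotone, and let $0<\alpha'<\alpha$. Then $M$ is a uniform limit on $H$ of Lipschitz $\alpha'$-strongly monotone operators.*

*Proof.* The operator $T=M-\alpha I$ is monotone. By (1.2), it is Lipschitz on a maximal $1$-separated subset of $H$. Lemma 2.2 and (1.2) then give an $L$-Lipschitz map $G$ with $c=\sup\|T-G\|<\infty$. Put

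$$y=(I+\lambda T)^{-1}(u+\lambda Gu),\qquad Fu=Ty=Gu+(u-y)/\lambda.$$

By Lemma 2.3, $F$ is Lipschitz and $\|y-u\|\le\lambda c$. Hence $F\to T$ uniformly as $\lambda\to0$. Writing $\Delta$ for differences between two points, we have

$$\langle\Delta F,\Delta u\rangle=\langle\Delta F,\Delta y\rangle+\lambda\langle\Delta F,\Delta F-\Delta G\rangle\ge-\tfrac14\lambda L^2\|\Delta u\|^2.$$

So $F+\alpha I$ has the required properties for small $\lambda$. □

## 4. Examples

We illustrate the results first on the whole space and then on a ball.

**Example 4.1.** Let $H_1=H_2=K=Q=\ell_2$, $B=M=I$ and $S=0$. Take $T$ from Theorem 3.1 with $\omega(t)=t(1+\log(1/t))$. Since $\langle Tu,u\rangle\ge0$, the origin solves both dual lower-level inequalities. Thus conditions $(A_1)$–$(A_6)$ of [16] hold.

This operator is Lipschitz up to one logarithm. Nevertheless, no bounded correction, however large, makes it both Lipschitz and quasimonotone. The logarithm can be replaced by any iterated logarithm.

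**Example 4.2.** Let $F$ be an $\varepsilon$-perturbation of a unit field $N$, and let $u\in VI(K,F)$ with $K\subset\mathbb B_{1-\varepsilon}$. Then some $v$ within $\varepsilon$ of $u$ satisfies $\langle Nv,w-v\rangle\ge-3\varepsilon$ for all $w\in K$. So solving the regularized problem gives an approximate solution of the original one.

Table 1 compares the powers of $A$ in the Lipschitz constant of $F$. The first row holds because, for monotone $N$, the field $N_\varepsilon$ is the Yosida approximation, which is monotone and $(1/\varepsilon)$-Lipschitz.

**Table 1.** Exponent of the Hölder constant $A$.

| Property to be preserved | $\nu=1$ | $\nu=3/4$ | $\nu=2/3$ | $\nu=3/5$ |
|---|---|---|---|---|
| Monotonicity | $0$ | $0$ | $0$ | $0$ |
| None, upper bound (1.3) | $1$ | $4/3$ | $3/2$ | $5/3$ |
| Quasimonotonicity, exact | $1$ | $2$ | $3$ | $5$ |

## 5. Conclusion

Vanderbei's inequality can be turned into a structure-preserving approximation for the upper-level operator of the BSVIP. For quasimonotone lower-level operators on an entire infinite-dimensional Hilbert space, this fails under every modulus weaker than Lipschitz, even if an arbitrarily large uniform error is allowed. For $\nu$-Hölder unit fields on balls with $\nu>1/2$, graph approximation is possible, and $1/(2\nu-1)$ is the exact exponent of its cost when the dependence on the accuracy is polynomial.

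Our lower bounds use unbounded dimension, and the operators in Theorems 3.1 and 3.2 are unbounded. We have not determined whether Theorem 3.1 holds in a fixed finite dimension, or whether (3.17) holds for a fixed $\varepsilon$.
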